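# On the Dominance and Sufficiency of Sublinear Inequalities over Regular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the regular cones $\mathcal K$ over which $\mathcal K$-sublinear inequalities dominate the other valid inequalities for disjunctive conic sets. Kılınç-Karzan and Steffy established this property for the nonnegative orthant and the second-order cone. We prove that every nontrivial valid inequality of every nonempty disjunctive conic set over $\mathcal K$ is dominated by a $\mathcal K$-sublinear inequality if and only if every projectionally exposed facet of $\mathcal K$ is polyhedral. In particular, the property holds for all positive semidefinite cones and all regular cones of dimension at most three. It fails for $\mathbb R_+\times\mathcal L^3$, although both factors have it. We also show that all valid inequalities with a nonzero coefficient vector are $\mathcal K$-sublinear, for all such sets, exactly when $\mathcal K$ has no projectionally exposed facet. For an arbitrary regular cone and a nonempty set, $\mathcal K$-sublinear inequalities describe the closed convex hull together with only a part of the conic constraint. We identify this part: it is an irredundant family of facet inequalities of $\mathcal K$ that does not depend on the right hand sides.

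**Keywords** Valid inequalities · Sublinear inequalities · Projectionally exposed faces · Mixed integer conic programming

## 1 Introduction

We study valid linear inequalities for the *disjunctive conic set*

$$\mathcal S(A,\mathcal K,\mathcal B):=\{x\in\mathcal K:\ Ax\in\mathcal B\}.$$

Here $E$ is a Euclidean space of finite positive dimension, $A:E\to\mathbb R^m$ is linear, and $\mathcal B\subseteq\mathbb R^m$ is arbitrary. The cone $\mathcal K\subset E$ is *regular*, that is, closed, convex, pointed and full-dimensional. Our only standing assumption on $A$ and $\mathcal B$ is that $\mathcal S(A,\mathcal K,\mathcal B)\ne\emptyset$. Feasible regions of mixed integer conic programs, and their disjunctive relaxations, can be written in this form [6].

Johnson [5] introduced subadditive inequalities for these sets when $\mathcal K=\mathbb R^n_+$ and $\mathcal B$ is finite. For the orthant, such inequalities are closely tied to the cut-generating functions of [2,3]. Kılınç-Karzan [6] extended Johnson's framework to regular cones by defining $\mathcal K$-minimal inequalities and the larger class of $\mathcal K$-sublinear inequalities. She proved that either class, together with the constraint $x\in\mathcal K$, describes the closed convex hull, provided that no nonzero vector of the dual cone vanishes on $\mathcal S(A,\mathcal K,\mathcal B)$.

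The work closest to ours is that of Kılınç-Karzan and Steffy [7], who removed this proviso for $\mathcal K$-sublinear inequalities over two families of cones. In both cases they proved more than sufficiency. Over $\mathbb R^n_+$, each nontrivial valid inequality is dominated by a sublinear one [7, Proposition 3]. Over the second-order cone $\mathcal L^n$ with $n\ge3$, each valid inequality is itself sublinear [7, Corollary 3]. The first proof uses support functions and the second uses conic duality for $\mathcal L^n$. Sufficiency for general regular cones is left open in [7].

Our goal is to find the exact range of validity of both results. The answer depends on the *projectionally exposed* facets of $\mathcal K$, which are the facets onto which $\mathcal K$ can be mapped by a linear projection. This notion goes back to Borwein and Wolkowicz [1], and Sung and Tam [12] showed that these facets correspond to the isolated extreme rays of the dual cone.

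Our main result, Theorem 2, states that the domination result for the orthant extends to a regular cone $\mathcal K$, for all $A$ and $\mathcal B$, if and only if all projectionally exposed facets of $\mathcal K$ are polyhedral. The cone may have infinitely many such facets. Corollary 1 shows that the result for the second-order cone extends to $\mathcal K$ if and only if there are no such facets. Sufficiency, in contrast, requires no condition on the regular cone. Theorem 1 proves it in a sharp form by determining exactly which of the linear inequalities defining $\mathcal K$ must accompany the $\mathcal K$-sublinear ones. Thus sufficiency and domination are different properties, and they already differ for $\mathbb R_+\times\mathcal L^3$.

Section 2 fixes notation and collects the known results that we use. Section 3 relates $\mathcal K$-sublinearity to the facets of $\mathcal K$ and constructs a canonical strengthening of an inequality. Section 4 treats sufficiency, and Section 5 proves the characterization of domination. Section 6 applies the results to specific cones and their products.

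## 2 Notation and Preliminaries

For $X\subseteq E$, we write $\operatorname{cone}(X)$ for the set of finite nonnegative combinations of elements of $X$, with $\operatorname{cone}(\emptyset)=\{0\}$, and $\overline{\operatorname{cone}}(X)$ for its closure. The dual of a cone $C$ is $C^*=\{y:\langle y,x\rangle\ge0\ \ \forall x\in C\}$. The notation $\eta\preceq\mu$ always means $\mu-\eta\in\mathcal K^*$. We abbreviate $\mathcal S:=\mathcal S(A,\mathcal K,\mathcal B)$ and $N:=\operatorname{Ker}(A)$, so that $N^\perp=\operatorname{Im}(A^*)$.

A *facet* of $\mathcal K$ is a face of dimension $\dim E-1$. A face $F$ is *projectionally exposed* if $P(\mathcal K)=F$ for some linear map $P:E\to E$ with $P^2=P$.

Let $\mathcal E$ be the set of unit vectors that generate extreme rays of $\mathcal K^*$, and let $\mathcal I$ be the set of isolated points of $\mathcal E$. For $\alpha\in\mathcal E$, define

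$$F_\alpha:=\mathcal K\cap\alpha^\perp,\qquad \mathcal K_\alpha:=\{u\in E:\ \langle w,u\rangle\ge0\ \ \forall w\in\mathcal E\setminus\{\alpha\}\}.$$

Every facet equals $F_\alpha$ for exactly one $\alpha\in\mathcal E$.

We use the following known facts.

- **(F1)** A pointed closed convex cone is generated by its extreme rays [11, Theorem 18.5]. In particular, $\mathcal K^*=\operatorname{cone}(\mathcal E)$ and $\mathcal K=\{u\in\mathcal K_\alpha:\langle\alpha,u\rangle\ge0\}$ for each $\alpha\in\mathcal E$.
- **(F2)** For closed convex cones $C_1,C_2$, the cone $(C_1\cap C_2)^*$ is the closure of $C_1^*+C_2^*$. The closure is unnecessary if both cones are polyhedral, or if $C_2$ is a subspace that meets $\operatorname{int}(C_1)$ [11, Corollary 16.4.2 and Section 19].
- **(F3)** A closed convex cone all of whose projections are closed is polyhedral (Mirkil [10]). Equivalently, if a closed convex cone $C$ is not polyhedral, then $C+U$ fails to be closed for some subspace $U$.

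### 2.1 Classes of Valid Linear Inequalities

A pair $(\mu;\mu_0)\in E\times\mathbb R$ is a *valid inequality* if $\langle\mu,x\rangle\ge\mu_0$ for all $x\in\mathcal S$. For convenience we allow $\mu=0$. In terms of the value function

$$v_\mu(b):=\inf\{\langle\mu,x\rangle:\ x\in\mathcal K,\ Ax=b\},$$

validity means that $v_\mu(b)\ge\mu_0$ for all $b\in\mathcal B$. Since $\mathcal S$ is nonempty and $\mathcal S+(N\cap\mathcal K)\subseteq\mathcal S$, every valid inequality satisfies

$$\mu\in(N\cap\mathcal K)^*. \tag{1}$$

An inequality is *trivial* if it holds on all of $\mathcal K$, that is, if $\mu\in\mathcal K^*$ and $\mu_0\le0$. We say that $(\eta;\eta_0)$ *dominates* $(\mu;\mu_0)$ if $\eta\preceq\mu$ and $\eta_0\ge\mu_0$. An inequality therefore dominates itself.

**Definition 1** ([6]) Let $\Sigma$ be the set of vectors $\mu\in E$ that satisfy, for every $\alpha\in\mathcal E$, the condition

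$$(\mathbf{A.1}(\alpha))\qquad \langle\mu,u\rangle\ge0\ \text{ for all }u\in N\text{ such that }v+\langle\alpha,v\rangle u\in\mathcal K\text{ for all }v\text{ on extreme rays of }\mathcal K.$$

A valid inequality $(\mu;\mu_0)$ is *$\mathcal K$-sublinear* if $\mu\in\Sigma\setminus\{0\}$.

The condition is unchanged by positive scaling of $\alpha$, so the restriction to unit vectors is harmless. The set $\Sigma$ depends only on $\mathcal K$ and $N$, and it contains $\operatorname{Im}(A^*)$.

**Definition 2** A regular cone $\mathcal K$ has the *domination property* if, for all $A$ and $\mathcal B$ with $\mathcal S(A,\mathcal K,\mathcal B)\neq\emptyset$, every nontrivial valid inequality is dominated by a $\mathcal K$-sublinear inequality.

## 3 Relation between $\mathcal K$-sublinear Inequalities and Facets of $\mathcal K$

For $\alpha\in\mathcal E$ and $u\in E$, consider the linear map $T_{\alpha,u}$ and its conjugate,

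$$T_{\alpha,u}\,x:=x+\langle\alpha,x\rangle u,\qquad T_{\alpha,u}^*\,\mu=\mu+\langle\mu,u\rangle\alpha .$$

The use of these maps to strengthen inequalities comes from [6] and [7, proof of Proposition 1]. By (F1), the vectors $u$ in $(\mathbf{A.1}(\alpha))$ are those $u\in N$ for which $T_{\alpha,u}(\mathcal K)\subseteq\mathcal K$. We begin by describing them.

**Lemma 1** *Let $\alpha\in\mathcal E$. Then $T_{\alpha,u}(\mathcal K)\subseteq\mathcal K$ if and only if $u\in\mathcal K_\alpha$ and $\langle\alpha,u\rangle\ge-1$.*

*Proof* Write $T=T_{\alpha,u}$. The inclusion $T(\mathcal K)\subseteq\mathcal K$ is equivalent to $T^*(\mathcal K^*)\subseteq\mathcal K^*$, and hence to $T^*w\in\mathcal K^*$ for all $w\in\mathcal E$. For $w=\alpha$ this says $1+\langle\alpha,u\rangle\ge0$.

Let $w\ne\alpha$. If $\langle w,u\rangle\ge0$, then $T^*w\in\mathcal K^*$. If $\langle w,u\rangle<0$, then $w=T^*w+|\langle w,u\rangle|\alpha$. As $w$ generates an extreme ray that does not contain $\alpha$, this forces $T^*w\notin\mathcal K^*$. □

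The equivalence of (i) and (iii) below is the criterion of Sung and Tam [12, Theorem 3.2]; see also [8, Theorem 6.1]. We include a proof because we need (ii).

**Lemma 2** *For $\alpha\in\mathcal E$, the following are equivalent:*

(i) *$\alpha\in\mathcal I$;*

(ii) *there is $u\in\mathcal K_\alpha$ with $\langle\alpha,u\rangle=-1$;*

(iii) *$F_\alpha$ is a projectionally exposed facet of $\mathcal K$.*

*For $u$ as in* (ii), *the map $T_{\alpha,u}$ is a projection of $\mathcal K$ onto $F_\alpha$.*

*Proof* If $\alpha$ is a limit of other points of $\mathcal E$, then $\langle\alpha,u\rangle\ge0$ on $\mathcal K_\alpha$, so (ii) fails. If $\alpha\in\mathcal I$, the closure $Y$ of $\mathcal E\setminus\{\alpha\}$ is a compact set of unit vectors of $\mathcal K^*$ that omits $\alpha$. Because $\mathcal K^*$ is pointed, $0\notin\operatorname{conv}(Y)$, and so $\operatorname{cone}(Y)$ is closed. Extremality gives $\alpha\notin\operatorname{cone}(Y)$, and separation yields (ii).

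Assume (ii). Then $T_{\alpha,u}$ is a projection of $E$ onto $\alpha^\perp$. It fixes $F_\alpha$, and by Lemma 1 it maps $\mathcal K$ into $F_\alpha$. Since $\mathcal K$ is full-dimensional, its image $F_\alpha$ spans $\alpha^\perp$. This proves (iii).

Conversely, a projection that maps $\mathcal K$ onto the facet $F_\alpha$ has range $\alpha^\perp$. It thus equals $T_{\alpha,u}$ for some $u$ with $\langle\alpha,u\rangle=-1$, and Lemma 1 gives $u\in\mathcal K_\alpha$. □

For a given map $A$, the relevant facets are indexed by

$$\mathcal I(A):=\{\alpha\in\mathcal E:\ \langle\alpha,u\rangle<0\text{ for some }u\in N\cap\mathcal K_\alpha\}.$$

By Lemma 2, $\mathcal I(A)\subseteq\mathcal I$. In particular, $\mathcal I(A)$ is at most countable.

**Proposition 1** *Condition $(\mathbf{A.1}(\alpha))$ is equivalent to $\mu\in(N\cap\mathcal K_\alpha)^*$. If $(\mu;\mu_0)$ is valid, then $\mu\in\Sigma$ if and only if $\mu\in(N\cap\mathcal K_\alpha)^*$ for all $\alpha\in\mathcal I(A)$.*

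*Proof* Every $u\in N\cap\mathcal K_\alpha$ has a positive multiple with $\langle\alpha,u\rangle\ge-1$, so the first claim follows from Lemma 1. For $\alpha\notin\mathcal I(A)$ we have $N\cap\mathcal K_\alpha=N\cap\mathcal K$, and the condition reduces to (1). □

In [7], an inequality over the orthant is strengthened by means of a support function. The next proposition provides a substitute for general cones. Although $\preceq$ is usually not a lattice order, the elements of $\Sigma$ below a given vector have a greatest member whenever there are any.

**Proposition 2** *For every $\mu\in\Sigma+\mathcal K^*$ there is $\hat\mu\in\Sigma$ such that*

(a) *$\mu-\hat\mu\in\overline{\operatorname{cone}}(\mathcal I(A))$, and in particular $\hat\mu\preceq\mu$;*

(b) *$\eta\preceq\hat\mu$ for every $\eta\in\Sigma$ with $\eta\preceq\mu$;*

(c) *$v_{\hat\mu}=v_\mu$.*

*Consequently, a nontrivial valid inequality $(\mu;\mu_0)$ is dominated by a $\mathcal K$-sublinear inequality if and only if $\mu\in\Sigma+\mathcal K^*$. In that case $(\hat\mu;\mu_0)$ is such an inequality.*

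*Proof* The set $\Sigma_\mu:=\{\eta\in\Sigma:\eta\preceq\mu\}$ is nonempty. Let $\Omega$ consist of the vectors $\nu$ that satisfy

$$\mu-\nu\in\overline{\operatorname{cone}}(\mathcal I(A)),\qquad \eta\preceq\nu\ \ \forall\eta\in\Sigma_\mu,\qquad \langle\nu,x\rangle\ge v_\mu(Ax)\ \ \forall x\in\mathcal K. \tag{2}$$

This set is closed and contains $\mu$. For any $\eta\in\Sigma_\mu$ it lies in the order interval $\{\nu:\eta\preceq\nu\preceq\mu\}$, which is bounded because $\mathcal K^*$ is closed and pointed. Fix $e\in\operatorname{int}(\mathcal K)$ and let $\hat\mu$ minimize $\langle\nu,e\rangle$ over $\Omega$.

Suppose that $\hat\mu\notin\Sigma$. By Proposition 1, there are $\alpha\in\mathcal E$ and $u\in N\cap\mathcal K_\alpha$ with $\langle\hat\mu,u\rangle<0$. If $u$ were in $\mathcal K$, any $\eta\in\Sigma_\mu$ would give $\langle\hat\mu,u\rangle\ge\langle\eta,u\rangle\ge0$. Hence $\langle\alpha,u\rangle<0$ and $\alpha\in\mathcal I(A)$. Scale $u$ so that $\langle\alpha,u\rangle=-1$, and put

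$$T:=T_{\alpha,u},\qquad \nu:=T^*\hat\mu=\hat\mu-|\langle\hat\mu,u\rangle|\,\alpha .$$

The first condition of (2) clearly holds for $\nu$. By Lemma 1, $T$ preserves $\mathcal K$, and so $T^*$ preserves $\preceq$. For $\eta\in\Sigma_\mu$ we obtain

$$\eta\preceq\eta+\langle\eta,u\rangle\alpha=T^*\eta\preceq T^*\hat\mu=\nu .$$

For $x\in\mathcal K$ we have $\langle\nu,x\rangle=\langle\hat\mu,Tx\rangle\ge v_\mu(ATx)=v_\mu(Ax)$. Thus $\nu\in\Omega$. But $\langle\nu,e\rangle<\langle\hat\mu,e\rangle$, a contradiction.

Therefore $\hat\mu\in\Sigma$. Properties (a) and (b) are part of (2). The last condition of (2) gives $v_{\hat\mu}\ge v_\mu$, and $\hat\mu\preceq\mu$ gives the reverse inequality.

In the final assertion, the condition $\mu\in\Sigma+\mathcal K^*$ is clearly necessary. If it holds, then $(\hat\mu;\mu_0)$ is valid by (c). Moreover $\hat\mu\neq0$, since otherwise $\mu\in\mathcal K^*$ and $\mu_0\le0$. □

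## 4 Sufficiency of $\mathcal K$-sublinear Inequalities for Regular Cones

The constraint $x\in\mathcal K$ is the system $\langle w,x\rangle\ge0$, $w\in\mathcal E$. We now determine which of these inequalities must be kept once the $\mathcal K$-sublinear inequalities are present.

**Theorem 1** *Let $\mathcal K$ be a regular cone, let $\mathcal S\neq\emptyset$, and let $\mathcal W\subseteq\mathcal E$. The $\mathcal K$-sublinear inequalities together with the inequalities $\langle w,x\rangle\ge0$, $w\in\mathcal W$, describe $\overline{\operatorname{conv}}(\mathcal S)$ if and only if $\mathcal I(A)\subseteq\mathcal W$.*

*Proof* All of these inequalities hold on $\overline{\operatorname{conv}}(\mathcal S)$. Suppose that $\mathcal I(A)\subseteq\mathcal W$ and that $\bar x$ satisfies them. We show that $\bar x$ satisfies an arbitrary valid inequality $(\mu;\mu_0)$.

Fix $d\in\operatorname{int}(\mathcal K^*)$ and $\epsilon>0$, and put $\nu:=\mu+\epsilon d$. Then $(\nu;\mu_0)$ is valid. By (1) and (F2), $\mu$ lies in the closure of $\mathcal K^*+\operatorname{Im}(A^*)$. Choose $\mu'\in\mathcal K^*+\operatorname{Im}(A^*)$ so close to $\mu$ that $\epsilon d+\mu-\mu'\in\mathcal K^*$. Then

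$$\nu=\mu'+(\epsilon d+\mu-\mu')\in\operatorname{Im}(A^*)+\mathcal K^*\subseteq\Sigma+\mathcal K^* .$$

By Proposition 2, $(\hat\nu;\mu_0)$ is valid and $\hat\nu\in\Sigma$. Either this inequality is $\mathcal K$-sublinear, or $\hat\nu=0$ and $\mu_0\le0$. In both cases $\langle\hat\nu,\bar x\rangle\ge\mu_0$. Proposition 2(a) gives $\langle\nu-\hat\nu,\bar x\rangle\ge0$, and so $\langle\mu+\epsilon d,\bar x\rangle\ge\mu_0$. Letting $\epsilon\downarrow0$ proves the claim. Hence $\bar x\in\overline{\operatorname{conv}}(\mathcal S)$.

Now suppose that $\alpha\in\mathcal I(A)\setminus\mathcal W$. Take $x\in\mathcal S$ and $u\in N\cap\mathcal K_\alpha$ with $\langle\alpha,u\rangle<0$. For $t\ge0$, the point $x+tu$ satisfies every $\mathcal K$-sublinear inequality by Proposition 1. It also lies in $\mathcal K_\alpha$, so it satisfies the inequalities from $\mathcal W$. For large $t$ it is outside $\mathcal K$, and therefore outside $\overline{\operatorname{conv}}(\mathcal S)$. □

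The choice $\mathcal W=\mathcal E$ answers the sufficiency question of [7] for every regular cone. The choice $\mathcal W=\emptyset$ leads to the exact scope of [7, Corollary 3].

**Corollary 1** *For a regular cone $\mathcal K$, the following are equivalent:*

(i) *for all $A,\mathcal B$ with $\mathcal S\ne\emptyset$, every valid inequality $(\mu;\mu_0)$ with $\mu\neq0$ is $\mathcal K$-sublinear;*

(ii) *for all $A,\mathcal B$ with $\mathcal S\ne\emptyset$, the $\mathcal K$-sublinear inequalities alone describe $\overline{\operatorname{conv}}(\mathcal S)$;*

(iii) *$\mathcal K$ has no projectionally exposed facet.*

*Proof* By Lemma 2, (iii) says that $\mathcal I=\emptyset$. It then implies (i) by Proposition 1, and (i) clearly implies (ii). If (iii) fails, take $\alpha$ and $u$ as in Lemma 2(ii), any $A$ with $Au=0$, and $\mathcal B=\{0\}$. Then $\alpha\in\mathcal I(A)$, and (ii) fails by Theorem 1. □

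## 5 Characterization of the Cones with the Domination Property

The proof of Theorem 1 perturbs an inequality before strengthening it. The following example shows that the perturbation cannot be avoided, even for a product of the two types of cones treated in [7].

*Example 1* Let $\mathcal K=\mathbb R_+\times\mathcal L^3=\{(y;z):y\ge0,\ z_3\ge\sqrt{z_1^2+z_2^2}\}$, which is self-dual. Take

$$A(y;z)=y+z_3-z_1,\qquad\mathcal B=\{0\}.$$

Then $\mathcal S=\{(0;t;0;t):t\ge0\}$, so $z_2\ge0$ is a nontrivial valid inequality. Its coefficient vector is $\mu=(0;0;1;0)$. For $\alpha=(1;0;0;0)$ we have $\mathcal K_\alpha=\mathbb R\times\mathcal L^3$, and

$$u^s:=\Big(-1;\ \tfrac{s^2-1}{2};\ -s;\ \tfrac{s^2+1}{2}\Big)\in N\cap\mathcal K_\alpha\qquad\text{for all }s\in\mathbb R .$$

Every $\eta\preceq\mu$ has the form $\eta=\mu-(\delta_0;\delta)$ with $\delta_0\ge0$ and $\delta\in\mathcal L^3$. Hence $\langle\eta,u^s\rangle\le-s+\delta_0$, which is negative for large $s$. By Proposition 1, no $\mathcal K$-sublinear inequality dominates $z_2\ge0$.

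The example also shows that $\mathcal K^*+\operatorname{Im}(A^*)$, which is treated as closed in [7, Section 2.1], need not be closed when $\mathcal K$ is not polyhedral. ◇

In this example $\mathcal S$ lies in the facet $\{0\}\times\mathcal L^3$, which is projectionally exposed and not polyhedral. Our main result states that facets of this kind are the only obstruction, and that each of them is an obstruction.

**Theorem 2** *A regular cone $\mathcal K$ has the domination property if and only if every projectionally exposed facet of $\mathcal K$ is polyhedral.*

The two directions follow from Propositions 3 and 4 below.

### 5.1 Polyhedral Facets

Given $A$ and $\mathcal B$, we split $\mathcal I(A)$ into

$$\mathcal J:=\{\alpha\in\mathcal I(A):\ \mathcal S\subseteq F_\alpha\}\qquad\text{and}\qquad\mathcal P:=\mathcal I(A)\setminus\mathcal J .$$

The set $\mathcal P$ may be infinite, but its conditions can always be enforced. The argument adapts the proof of [7, Proposition 1].

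**Lemma 3** (a) *If $\langle\xi,\cdot\rangle$ is constant on $\mathcal S$, then it vanishes on $N\cap\mathcal K_\beta$ for every $\beta\in\mathcal P$.*

(b) *For every valid inequality $(\mu;\mu_0)$ there is $\nu\preceq\mu$ such that $(\nu;\mu_0)$ is valid and $\nu\in(N\cap\mathcal K_\beta)^*$ for every $\beta\in\mathcal P$.*

*Proof* (a) Choose $x\in\mathcal S$ with $\langle\beta,x\rangle>0$, and let $u\in N\cap\mathcal K_\beta$. For small $t>0$, the point $x+tu$ lies in $\mathcal K_\beta$ and satisfies $\langle\beta,x+tu\rangle>0$. It therefore belongs to $\mathcal K$, and hence to $\mathcal S$. This gives $\langle\xi,u\rangle=0$.

(b) Let $C\subseteq E\times\mathbb R$ be the closed convex cone of valid inequalities, and let $L:=C\cap(-C)$ be the space of valid equations. The orthogonal projection $\Pi$ onto $L^\perp$ maps $C$ onto the pointed closed cone $C\cap L^\perp$. By (F1),

$$(\mu;\mu_0)=\ell+g^1+\dots+g^k, \tag{3}$$

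where $\ell\in L$ and each $g^j$ generates an extreme ray of $C\cap L^\perp$.

Call a summand $g=(\gamma;\gamma_0)$ among the $g^j$ *bad* if $\langle\gamma,u\rangle<0$ for some $\beta\in\mathcal P$ and $u\in N\cap\mathcal K_\beta$. For a bad $g$, scale $u$ so that $\langle\beta,u\rangle\ge-1$. By Lemma 1, $T:=T_{\beta,u}$ maps $\mathcal S$ into itself, so $(T^*\gamma;\gamma_0)\in C$. Moreover,

$$g=\Pi(T^*\gamma;\gamma_0)+|\langle\gamma,u\rangle|\ \Pi(\beta;0).$$

Both terms belong to $C\cap L^\perp$, and the second is nonzero because $\mathcal S\not\subseteq F_\beta$. By extremality, $g$ is a positive multiple of $\Pi(\beta;0)$. That is, $g=t(\beta;0)+\ell'$ with $t>0$ and $\ell'\in L$.

In (3), replace each bad summand by its $\ell'$. The result is an element $(\nu;\mu_0)$ of $C$ with $\mu-\nu\in\operatorname{cone}(\mathcal P)$. It is a sum of elements of $L$ and of summands that are not bad. By (a), $\nu$ is nonnegative on $N\cap\mathcal K_\beta$ for each $\beta\in\mathcal P$. □

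The next two lemmas reduce the remaining conditions to a finite linear system. The first holds for every regular cone.

**Lemma 4** *The set $\mathcal J$ has at most $2\dim N$ elements. Moreover, $\langle\alpha,u\rangle\le0$ for all $\alpha\in\mathcal J$ and $u\in N\cap\mathcal K_\alpha$.*

*Proof* Since $\mathcal S+(N\cap\mathcal K)\subseteq\mathcal S\subseteq F_\alpha$, we have

$$\langle\alpha,u\rangle=0\qquad\text{for all }\alpha\in\mathcal J,\ u\in N\cap\mathcal K. \tag{4}$$

A vector $u\in N\cap\mathcal K_\alpha$ with $\langle\alpha,u\rangle>0$ would lie in $N\cap\mathcal K$. So (4) proves the second claim.

Let $r:=\dim N$, and let $\alpha_1,\dots,\alpha_k\in\mathcal J$ be distinct, with $k>r$. Choose $u_j\in N\cap\mathcal K_{\alpha_j}$ with $\langle\alpha_j,u_j\rangle=-1$. The $k\times k$ matrix $G$ with entries $G_{ij}=\langle\alpha_i,u_j\rangle$ has rank at most $r$. The matrix $H:=I+G$ is entrywise nonnegative and has zero diagonal. By the Perron–Frobenius theorem [4, Theorem 8.3.1], its spectral radius $\rho$ is an eigenvalue with an eigenvector $c\ge0$, $c\ne0$.

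Suppose that $\rho>1$, and put $u:=\sum_jc_ju_j\in N$. Then $\langle\alpha_i,u\rangle=(\rho-1)c_i\ge0$ for all $i$, with strict inequality for some $i$. Every other $w\in\mathcal E$ is nonnegative on each $u_j$. Thus $u\in N\cap\mathcal K$, contrary to (4). Hence $\rho\le1$.

By the rank bound, at least $k-r$ eigenvalues of $H$ equal $1$. The other $r$ eigenvalues have real part at least $-1$. Therefore $0=\operatorname{tr}H\ge(k-r)-r$, which gives $k\le2r$. □

**Lemma 5** *If $\alpha\in\mathcal I$ and $F_\alpha$ is polyhedral, then the cone $\{u\in\mathcal K_\alpha:\langle\alpha,u\rangle\le0\}$ is polyhedral.*

*Proof* Let $T$ be the projection of $\mathcal K$ onto $F_\alpha$ from Lemma 2. For $\nu\in F_\alpha^*$, we have $T^*\nu\in\mathcal K^*$ and $\nu-T^*\nu\in\mathbb R\alpha$. This gives the familiar identity $F_\alpha^*=\mathcal K^*+\mathbb R\alpha$. Since $F_\alpha^*$ is finitely generated, (F1) yields a finite set $\mathcal W\subseteq\mathcal E\setminus\{\alpha\}$ with

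$$F_\alpha^*=\operatorname{cone}(\mathcal W)+\mathbb R\alpha .$$

Any $w\in\mathcal E\setminus\{\alpha\}$ can thus be written as $w=g+t\alpha$ with $g\in\operatorname{cone}(\mathcal W)$. Here $t\le0$, because $w$ generates an extreme ray of $\mathcal K^*$ that does not contain $\alpha$. Consequently, $\langle w,u\rangle\ge0$ follows from the finitely many inequalities $\langle\alpha,u\rangle\le0$ and $\langle w',u\rangle\ge0$, $w'\in\mathcal W$. These inequalities define the cone in question. □

We can now prove the "if" part of Theorem 2. It suffices to impose polyhedrality on the facets that contain the given set.

**Proposition 3** *Let $\mathcal K$ be a regular cone and $\mathcal S\ne\emptyset$. Suppose that every projectionally exposed facet of $\mathcal K$ that contains $\mathcal S$ is polyhedral. Then every nontrivial valid inequality for $\mathcal S$ is dominated by a $\mathcal K$-sublinear inequality.*

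*Proof* Let $(\mu;\mu_0)$ be valid and nontrivial, and let $\nu$ be given by Lemma 3(b). By Lemmas 4 and 5, $\mathcal J$ is finite, and for each $\alpha\in\mathcal J$ the cone

$$N\cap\mathcal K_\alpha=N\cap\{u\in\mathcal K_\alpha:\langle\alpha,u\rangle\le0\}$$

is polyhedral. Hence the cones

$$Q:=\sum_{\alpha\in\mathcal J}(N\cap\mathcal K_\alpha)\qquad\text{and}\qquad R:=\{u\in E:\langle\alpha,u\rangle\ge0\ \ \forall\alpha\in\mathcal J\}$$

are polyhedral, where an empty sum is $\{0\}$. Each $w\in\mathcal E\setminus\mathcal J$ is nonnegative on $Q$, so $Q\cap R\subseteq N\cap\mathcal K$. By (1) and (F2),

$$\nu\in(Q\cap R)^*=Q^*+\operatorname{cone}(\mathcal J).$$

Write $\nu=\eta+\xi$ with $\eta\in Q^*$ and $\xi\in\operatorname{cone}(\mathcal J)$.

The function $\langle\xi,\cdot\rangle$ vanishes on $\mathcal S$, so $(\eta;\mu_0)$ is valid. For $\beta\in\mathcal P$, Lemma 3(a) shows that $\eta$ agrees with $\nu$ on $N\cap\mathcal K_\beta$, and hence is nonnegative there. For $\alpha\in\mathcal J$, the vector $\eta$ is nonnegative on $N\cap\mathcal K_\alpha\subseteq Q$. Thus $\eta\in\Sigma$ by Proposition 1. Since $\eta\preceq\nu\preceq\mu$, we have $\mu\in\Sigma+\mathcal K^*$, and Proposition 2 completes the proof. □

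### 5.2 Nonpolyhedral Facets

For the converse, we reproduce the behavior of Example 1 at an arbitrary nonpolyhedral projectionally exposed facet.

**Proposition 4** *Suppose that the regular cone $\mathcal K$ has a projectionally exposed facet $F$ that is not polyhedral. Then there is a linear map $A$ such that $\mathcal S(A,\mathcal K,\{0\})$ is contained in $F$ and has a nontrivial valid inequality that no $\mathcal K$-sublinear inequality dominates.*

*Proof* Write $F=F_\alpha$ with $\alpha\in\mathcal I$. The cone $F^*$ is not polyhedral, so by (F3) there is a subspace $U$ for which $F^*+U$ is not closed. Since $F^*+\mathbb R\alpha=F^*$, we may assume that $\alpha\in U$. Put $M:=U^\perp\subseteq\alpha^\perp$. By (F2), we can choose

$$\mu\in(F\cap M)^*\setminus(F^*+U). \tag{5}$$

We first observe that

$$M\cap\operatorname{int}(\mathcal K_\alpha)=\emptyset. \tag{6}$$

Indeed, $F\cap M=\mathcal K_\alpha\cap M$ and $\mathcal K_\alpha^*\subseteq\mathcal K^*\subseteq F^*$. If (6) failed, (F2) would give $(F\cap M)^*=\mathcal K_\alpha^*+U\subseteq F^*+U$, contradicting (5).

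Adding a small interior vector of $\mathcal K$ to the vector in Lemma 2(ii) gives $p\in\operatorname{int}(\mathcal K_\alpha)$ with $\langle\alpha,p\rangle<0$. Let $A$ be any linear map with kernel

$$N:=M+\mathbb Rp,$$

and let $\mathcal B=\{0\}$, so that $\mathcal S=N\cap\mathcal K$. Consider $x=y+tp\in\mathcal K$ with $y\in M$. From $0\le\langle\alpha,x\rangle=t\langle\alpha,p\rangle$ we get $t\le0$. If $t<0$, then $y=x+|t|p\in\operatorname{int}(\mathcal K_\alpha)$, which (6) excludes. Therefore $\mathcal S=F\cap M$. By (5), the inequality $(\mu;0)$ is valid. It is nontrivial because $\mu\notin F^*\supseteq\mathcal K^*$.

Suppose that $\eta\in\Sigma$ and $\eta\preceq\mu$. The subspace $N$ meets $\operatorname{int}(\mathcal K_\alpha)$ at $p$, so Proposition 1 and (F2) give

$$\eta\in(N\cap\mathcal K_\alpha)^*=\mathcal K_\alpha^*+N^\perp\subseteq F^*+U .$$

Then $\mu\in\eta+\mathcal K^*\subseteq F^*+U$, contradicting (5). □

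Propositions 3 and 4 together prove Theorem 2.

## 6 $\mathcal K$-sublinear Inequalities for Specific Cones and Their Products

We first record the consequences of Theorem 2 for several classes of cones.

**Corollary 2** *Let $\mathcal K$, $\mathcal K_1$ and $\mathcal K_2$ be regular cones.*

(a) *If $\mathcal K$ is polyhedral or $\dim\mathcal K\le3$, then $\mathcal K$ has the domination property.*

(b) *If $\mathcal K$ is a hyperbolicity cone, for instance a spectrahedral cone, then it has the domination property if and only if all its facets are polyhedral. It satisfies the conditions of Corollary 1 if and only if it has no facet.*

(c) *The product $\mathcal K_1\times\mathcal K_2$ has the domination property if and only if both factors are polyhedral or neither factor has a projectionally exposed facet.*

*Proof* (a) Faces of polyhedral cones are polyhedral, and so are closed convex cones of dimension at most two.

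(b) Lourenço, Roshchina and Saunderson proved that every face of a hyperbolicity cone is amenable [9, Theorem 1.1]. They also proved that an amenable facet of a regular cone is projectionally exposed [8, Theorem 6.2]. Hence every facet of $\mathcal K$ is projectionally exposed.

(c) The set $\mathcal E$ of the product consists of copies of the corresponding sets of the factors, placed in orthogonal subspaces. By Lemma 2, the projectionally exposed facets of the product are therefore $F_1\times\mathcal K_2$ and $\mathcal K_1\times F_2$, where $F_i$ is a projectionally exposed facet of $\mathcal K_i$. This gives the "if" part.

Conversely, suppose that the product has the domination property and that, say, $\mathcal K_1$ has such a facet $F_1$. Then $F_1\times\mathcal K_2$ is polyhedral, and so is $\mathcal K_2$. Thus $\mathcal K_2^*$ has finitely many extreme rays, all isolated, and $\mathcal K_2$ has a projectionally exposed facet $F_2$. Then $\mathcal K_1\times F_2$ is polyhedral, and so is $\mathcal K_1$. □

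*Remark 1* The following cones have no facets:

- the $p$-order cones in $\mathbb R^n$ with $1<p<\infty$ and $n\ge3$;
- the positive semidefinite cones of order at least two;
- the power cones $\{x\in\mathbb R^2_+\times\mathbb R:x_1^ax_2^{1-a}\ge|x_3|\}$ with $0<a<1$.

The exponential cone, which is the closure of $\{x\in\mathbb R^3:x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}$, does have a facet. However, the extreme rays of its dual are generated by $(-e^r;(r-1)e^r;1)$, $r\in\mathbb R$, and by the two limiting directions $(0;0;1)$ and $(0;1;0)$. None of them is isolated.

Hence Corollary 1 applies to every finite product of the cones in this remark. By Corollary 2(c), adjoining a single nonnegative variable to such a product destroys the domination property. ◇

*Remark 2* In every dimension at least three there are nonpolyhedral cones with the domination property to which Corollary 1 does not apply. For $n\ge2$, let $\mathcal K=\{(y;t)\in\mathbb R^n\times\mathbb R:\|y^+\|_2\le t\}$, where $y^+$ is the positive part of $y$. The extreme rays of $\mathcal K^*$ are generated by $(0;1)$ and by the vectors $(-z;1)$ with $z\ge0$ and $\|z\|_2=1$. Only the first is isolated, and its facet $(-\mathbb R^n_+)\times\{0\}$ is polyhedral. ◇

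For the products with an orthant in Remark 1, it is natural to ask which individual inequalities are dominated. One conic program per nonnegative variable decides this.

**Proposition 5** *Let $\mathcal K=\mathbb R^n_+\times\mathcal K'$, where $n\ge1$ and $\mathcal K'$ is a regular cone without projectionally exposed facets. Let $e_1,\dots,e_n\in E$ be the unit vectors of the first factor. For $\mu=(c;\gamma)$, put $\hat c_i:=v_\mu(Ae_i)$ for $i=1,\dots,n$. Then:*

(a) *$\mu\in\Sigma$ if and only if $\hat c=c$.*

(b) *A nontrivial valid inequality $(\mu;\mu_0)$ is dominated by a $\mathcal K$-sublinear inequality if and only if all $\hat c_i$ are finite. In that case $\hat\mu=(\hat c;\gamma)$.*

*Proof* (a) Here $\mathcal I=\{e_1,\dots,e_n\}$ and $\mathcal K_{e_i}=\mathcal K+\mathbb Re_i$. By Lemma 1, the vectors in $(\mathbf{A.1}(e_i))$ are $u=x-e_i$ with $x\in\mathcal K$ and $Ax=Ae_i$. The condition thus reads $\hat c_i\ge c_i$, while $\hat c_i\le c_i$ always holds. For $\alpha\notin\mathcal I$ we have $\mathcal K_\alpha=\mathcal K\subseteq\mathcal K_{e_1}$, so $(\mathbf{A.1}(\alpha))$ follows from $(\mathbf{A.1}(e_1))$.

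(b) If the inequality is dominated, Proposition 2 gives $\hat\mu=(c';\gamma)\in\Sigma$ with $v_{\hat\mu}=v_\mu$. Part (a) then yields $c'_i=v_{\hat\mu}(Ae_i)=\hat c_i$, so $\hat c_i$ is finite.

Conversely, let all $\hat c_i$ be finite and put $\eta:=(\hat c;\gamma)\preceq\mu$. Take $x=(y;z)\in\mathcal K$ and any $x^i\in\mathcal K$ with $Ax^i=Ae_i$. The point $\sum_iy_ix^i+(0;z)$ lies in $\mathcal K$ and has image $Ax$. Hence

$$v_\mu(Ax)\le\sum_{i=1}^ny_i\langle\mu,x^i\rangle+\langle\gamma,z\rangle .$$

Taking infima over the $x^i$ gives $v_\mu(Ax)\le\langle\eta,x\rangle$. Therefore $v_\eta=v_\mu$, and $\eta\in\Sigma$ by (a). Proposition 2 now applies. □

The same proof works when the factor $\mathcal K'$ is absent. For a valid inequality, linear programming duality then gives $\hat c_i=\max\{\lambda^TAe_i:A^T\lambda\le\mu\}$, which is the support function formula of [7, Proposition 3].
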